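# Pathwise Ordering of the Errors in Two Time-Scale Stochastic Approximation: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Two time-scale stochastic approximation (TTSSA) has two errors: the distance of the slow iterate from the solution, and the distance of the fast iterate from its moving equilibrium. We ask whether, along a single run, one of them is eventually smaller than the other.

Suppose the step sizes satisfy $\alpha_t/\beta_t\to0$ and the noise has bounded variance. The central limit theorem then shows that the fast error is the larger one with probability tending to one. For locally smooth nonlinear equations, regularly varying step sizes and nondegenerate martingale noise, we prove that this ordering holds eventually, almost surely, if and only if
$$\sum_t\alpha_t(\alpha_t/\beta_t)^{(l-4)/2}<\infty,$$
where $l$ is the dimension of the fast variable. Thus, when $l\le4$, each error is infinitely often negligible compared with the other, however widely the time scales are separated.

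For power-law step sizes and growing noise variances we obtain a trichotomy, including all boundary cases. It identifies exactly when the fast error converges more quickly. We also obtain sharp almost sure *lower* bounds on both errors. The proofs rest on a Dvoretzky–Erdős test for stochastic approximation, established with singular Lyapunov functions.

## 1 Introduction

### 1.1 Problem Statement

The TTSSA algorithm of Borkar [1] seeks a common zero of $f:\mathbb R^d\times\mathbb R^l\to\mathbb R^d$ and $g:\mathbb R^d\times\mathbb R^l\to\mathbb R^l$ through the iterations
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t[f(\theta_t,\phi_t)+x_t+\xi_{t+1}],\\
\phi_{t+1}&=\phi_t+\beta_t[g(\theta_t,\phi_t)+w_t+\zeta_{t+1}].
\end{aligned}\tag{1}
$$
Here $x_t,w_t$ are biases, $\xi_{t+1},\zeta_{t+1}$ are martingale differences, and $\epsilon_t:=\alpha_t/\beta_t\to0$. We place the solution at the origin and let $\lambda(\theta)$ be the fast equilibrium, so that $g(\theta,\lambda(\theta))=0$. Define
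$$e_t:=\phi_t-\lambda(\theta_t),\qquad u_t:=(\theta_t,e_t),\qquad R_t:=\frac{\|e_t\|}{\|\theta_t\|},$$
with the conventions $0/0=1$ and $c/0=\infty$ for $c>0$. We call $\theta_t$ the **slow error** and $e_t$ the **fast error**.

Vidyasagar [18] analyzes (1) by martingale methods, allowing the noise variances to grow. Besides almost sure convergence, he obtains
$$\sum_t\alpha_t\|\theta_t\|^2<\infty,\qquad\sum_t\beta_t\|e_t\|^2<\infty.$$
He reads the heavier weights in the second sum as a sign that the fast error vanishes more quickly. He also stresses that a user sees only one sample path. Together, these observations suggest our question:

*On a typical sample path, does $R_t$ tend to zero, tend to infinity, or do neither?*

### 1.2 Overview of Rates of Escape

To answer this, one must know how close to zero each error comes at its most favorable times. For Brownian motion in dimension $m\ge3$, the corresponding problem was solved by Dvoretzky and Erdős [3]. If $r(\cdot)$ is decreasing, the path lies in the ball of radius $r(t)\sqrt t$ at arbitrarily large times if and only if $\int^\infty r(t)^{m-2}\,dt/t=\infty$. Spitzer [17] treated the plane.

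The following heuristic explains the number four. Typically $\|e_t\|\approx\sqrt{\beta_t}$ and $\|\theta_t\|\approx\sqrt{\alpha_t}$. To become smaller than the slow error, the normalized fast error must enter a ball of radius $\sqrt{\epsilon_t}$. An ergodic diffusion in dimension $l\ge3$ does so at a rate of order $\epsilon_t^{(l-2)/2}$, and one iteration lasts for time $\beta_t$. When $l=4$, the expected number of entrances is therefore of order $\sum_t\alpha_t$. This is the very series that is required to diverge for the algorithm to converge.

### 1.3 Literature Review

Konda and Tsitsiklis [6] established asymptotic normality for linear TTSSA. The work closest to ours is that of Mokkadem and Pelletier [10]. For nonlinear equations, they prove a joint central limit theorem at the scales $\sqrt{\alpha_t}$ and $\sqrt{\beta_t}$, and almost sure upper bounds of iterated logarithm type. With nondegenerate noise, their theorem gives $R_t\to\infty$ *in probability*. Han, Li, Liang and Zhang [4] prove functional limit theorems on each time scale. These concern bounded intervals of rescaled time, and do not decide whether increasingly rare events occur infinitely often.

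Recent papers give mean-square rates [2], the dependence of the slow rate on smoothness [15], stability under Markov noise [8], and almost sure rates for projected iterations [16]. None of these results bounds an error from below at all large times. The almost sure lower bounds that we know of for one time scale, such as those in [11, 12], show that the error is large *infinitely often*.

Radial Lyapunov functions for recurrence and transience go back to Khasminskii [5] and Lamperti [7]; see also [9]. Rates of escape for the elephant random walk, a process related to stochastic approximation, are estimated in [13]. We borrow the radial functions from this tradition. The decoupling change of variables in Section 3.3 follows [4, 6, 10].

## 2 Overview of the Paper

### 2.1 Contributions of the Paper

- We give an exact series test for the lower envelopes of $\|e_t\|$ and of $R_t$ (Theorem 3). The noise need not be independent or have a density. We have not found the test for $\|e_t\|$ in the literature, even for one time scale.
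- For comparable noise levels, we determine exactly when $R_t\to\infty$ holds almost surely and not just in probability. It never does when $l\le4$ (Theorem 4).
- For power-law step sizes and variances, we classify the behavior of $R_t$ (Theorem 5). With the step sizes of [18], the fast error converges more quickly exactly when $d\ge3$ and the slow measurements are sufficiently noisier than the fast ones.
- We complement the almost sure upper bounds of [10, 18] with sharp lower bounds (Theorem 6).

### 2.2 Organization of the Paper

Section 3.1 proves an escape theorem for general adapted processes. Section 3.2 states the assumptions on (1), and Section 3.3 shows that the normalized errors are covered by the escape theorem. Section 4 states and proves the main results.

## 3 Preliminaries

### 3.1 Convergence and Escape Theorems for Stochastic Processes

Processes are adapted to a filtration $\{\mathcal F_t\}$, and $E_t$ denotes $E(\cdot\mid\mathcal F_t)$. Sequences start at a sufficiently large index. The letters $C,c,\delta$ denote positive constants that may change, with $\delta\le1$. As in [18], the symbols $O,o,\Omega,\Theta$ have their almost sure meaning when applied to processes.

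We use the following special case of the Robbins–Siegmund theorem.

**Theorem 1** ([14]). *Suppose $Z_t,H_t\ge0$ are adapted, $E_tZ_{t+1}\le Z_t+H_t$, and $\sum_tH_t<\infty$ almost surely. Then $Z_t$ converges almost surely to a finite limit.*

**Definition 1.** A positive deterministic sequence $c_t$ is **tame** if $c_{t+1}/c_t=1+O(1/t)$. It has **index** $p$ if $t(c_{t+1}/c_t-1)\to p$. Let $|\cdot|_q$ be the $L^q$ norm. We write $Q_t=O_*(c_t)$ if $|Q_t|_q/c_t$ is bounded for every finite $q$, and $Q_t=o_*(c_t)$ if it tends to zero for every finite $q$.

Products, powers and maxima of tame sequences are tame. The starred estimates can be multiplied, and are preserved by conditional expectation. By the Borel–Cantelli lemma,
$$Q_t=O_*(1)\ \Longrightarrow\ Q_t=o(t^\eta)\ \text{ almost surely, for every }\eta>0.\tag{2}$$

**Definition 2.** Let $\gamma_t$ be tame, with $c/t\le\gamma_t\le t^{-\delta}$.

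1. A process $Y_t\in\mathbb R^m$ is **diffusive with gain $\gamma_t$** if
$$Y_{t+1}=Y_t+\gamma_tD_t+\sqrt{\gamma_t}\,N_{t+1},$$
where $Y_t,D_t,N_{t+1}=O_*(1)$, $E_tN_{t+1}=0$, and $E_t(N_{t+1}N_{t+1}^\top)=I+O_*(t^{-\delta})$. It has **linear drift** if $\|D_t\|\le L\|Y_t\|+o_*(1)$ for a constant $L$.
2. A process $X_t$ is **quasi-static** for this gain if $X_t=O_*(1)$, $X_{t+1}-X_t=o_*(\sqrt{\gamma_t})$, and $E_tX_{t+1}-X_t=o_*(\gamma_t)$.
3. A radius $r_t$ is **admissible** for this gain if it is tame, $r_t\to0$, and $r_t\ge t^\delta\sqrt{\gamma_t}$ for large $t$.

The last condition says that the radius is larger than one step of the process. By Taylor's formula, $\varphi(X_t)$ is quasi-static whenever $X_t$ is, provided that $\varphi$ is $C^2$ with derivatives of polynomial growth.

**Theorem 2.** *Let $Y_t\in\mathbb R^m$ be diffusive with gain $\gamma_t$, and let $r_t$ be admissible. The following hold almost surely.*

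1. *If $1\le W_t=O_*(1)$, then $\limsup_t\|Y_t\|/W_t>0$.*
2. *Suppose $m\ge3$ and $\sum_t\gamma_tr_t^{m-2}<\infty$. Then, for every quasi-static $X_t$,*
$$\frac{\|Y_t\|}{r_t(1+\|X_t\|)}\to\infty.$$
3. *Suppose $Y_t$ has linear drift, and either $m\le2$ or $\sum_t\gamma_tr_t^{m-2}=\infty$. Then $\liminf_t\|Y_t\|/r_t=0$. Moreover, for every diffusive $X_t$ with gain $\gamma_t'=o(\gamma_t)$,*
$$\liminf_t\frac{\|Y_t\|}{r_t\|X_t\|}=0.$$

No independence between $X$ and $Y$ is assumed. The proof uses two lemmas. Put
$$s_t(y):=(r_t^2+\|y\|^2)^{1/2},\qquad s_t:=s_t(Y_t).$$
Then $s_t=O_*(1)$, and $s_t\ge r_t\ge1/t$ for large $t$.

**Lemma 1.** *Let $p>0$, and let $F_t:\mathbb R^m\to\mathbb R$ be $C^3$ functions satisfying*
$$
\begin{gathered}
|F_t(y)|\le C\big(s_t(y)^{1-p}+s_t(y)^{2-p}\big),\qquad
\|\nabla^jF_t(y)\|\le Cs_t(y)^{2-p-j}\quad(j=1,2,3),\\
|F_{t+1}(y)-F_t(y)|\le Ct^{-1}r_t^2s_t(y)^{-p}.
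\end{gathered}\tag{3}
$$
*If $W_t$ is scalar and quasi-static, then*
$$
\begin{aligned}
&E_t[W_{t+1}F_{t+1}(Y_{t+1})]-W_tF_t(Y_t)\\
&\qquad=\gamma_tW_t\Big[\tfrac12\operatorname{tr}\nabla^2F_t(Y_t)+\langle D_t,\nabla F_t(Y_t)\rangle\Big]+\gamma_t\,o_*(1)\,s_t^{\delta/2-p}.
\end{aligned}\tag{4}
$$

*Proof.* The function $s_t(\cdot)$ is 1-Lipschitz and is at least $r_t$. Hence, on the segment from $Y_t$ to $Y_{t+1}$, both $s_t(y)/s_t$ and its reciprocal are at most
$$1+\|Y_{t+1}-Y_t\|/r_t=O_*(1).$$
Expand $F_t(Y_{t+1})$ to second order at $Y_t$. The remainder is
$$O_*(\gamma_t^{3/2})s_t^{-p-1}=\gamma_tO_*(t^{-\delta})s_t^{-p}.$$
The conditional second moment matrix of the increment is $\gamma_t(I+O_*(t^{-\delta}))$. Replacing it by $\gamma_tI$ causes an error of the same size. Both errors have the form allowed in (4), because $t^{-\delta}\le t^{-\delta/2}s_t^{\delta/2}$.

Replacing $F_t$ by $F_{t+1}$ costs $O_*(\gamma_tr_t^2)s_t^{-p}$. This also has the allowed form, because $r_t\le s_t$ and $r_t\to0$. This proves (4) for $W_t\equiv1$.

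A first-order expansion gives $F_{t+1}(Y_{t+1})-F_t(Y_t)=O_*(\sqrt{\gamma_t})s_t^{1-p}$. Also $F_t(Y_t)=O_*(1)s_t^{1-p}$. Therefore the two additional terms in the product rule,
$$F_t(Y_t)E_t(W_{t+1}-W_t)\quad\text{and}\quad E_t\big[(W_{t+1}-W_t)(F_{t+1}(Y_{t+1})-F_t(Y_t))\big],$$
are $o_*(\gamma_t)s_t^{1-p}$. Since $s_t=O_*(1)$, they too have the allowed form. ∎

The error in (4) is large when $Y_t$ is near zero. The next lemma controls its average.

**Lemma 2.** *Let $p<m$, let $c_t$ be tame, and let $0\le Q_t=O_*(1)$. Then*
$$\sum_{t\le n}\gamma_tc_tE(Q_ts_t^{-p})\le C\sum_{t\le n}\gamma_tc_t.\tag{5}$$
*If $Q_t=o_*(1)$ and $\sum_t\gamma_tc_t=\infty$, then the left side is $o(\sum_{t\le n}\gamma_tc_t)$.*

*Proof.* For $p'>\max(p,0)$ and $h>0$, we have
$$Q_ts_t^{-p}\le hs_t^{-p'}+Q_t',\tag{6}$$
where $Q_t'$ is $O_*(1)$ or $o_*(1)$ along with $Q_t$. This is Young's inequality if $p>0$, and is immediate if $p\le0$. Thus both assertions follow once (5) is proved for $Q_t\equiv1$ and $p\in(0,m)\setminus\{2\}$.

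The functions $F_t(y)=s_t(y)^{2-p}/(p-2)$ satisfy (3), and
$$\operatorname{tr}\nabla^2F_t(y)=-s_t(y)^{-p}\Big(m-p\frac{\|y\|^2}{s_t(y)^2}\Big)\le-(m-p)s_t(y)^{-p}.\tag{7}$$
Apply Lemma 1 with $W_t\equiv1$, and note that $|c_{t+1}-c_t|\le C\gamma_tc_{t+1}$. Using (6) to absorb the less singular terms, we get
$$E[c_{t+1}F_{t+1}(Y_{t+1})-c_tF_t(Y_t)]\le\gamma_tc_{t+1}\Big[C-\frac{m-p}4Es_t^{-p}\Big].$$
Now sum over $t\le n$. The terminal term is controlled by $EF_{n+1}(Y_{n+1})\ge-C$ and by $c_{n+1}\le C\sum_{n/2\le t\le n}\gamma_tc_t$. The latter follows from tameness and $\gamma_t\ge c/t$. This proves (5). ∎

*Proof of Theorem 2.*

**Item 1.** Lemma 2 with $c_t\equiv1$ gives $\liminf_tEs_t^{-1/2}<\infty$. By Schwarz' inequality, $\liminf_tE[(W_t/s_t)^{1/4}]<\infty$. Fatou's lemma then gives $\limsup_ts_t/W_t>0$ almost surely. Since $s_t\le\|Y_t\|+r_t$ and $r_t\to0$, the claim follows.

**Item 2.** Put $W_t=(1+\|X_t\|^2)^{1/2}$, $c_t=r_t^{m-2}$, and
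$$Z_t=(r_tW_t/s_t)^{m-2}.$$
Apply Lemma 1 to $s_t(y)^{2-m}$, with $p=m$ and the quasi-static weight $W_t^{m-2}$. By the computation (7), the trace term is nonpositive. Hence
$$E_tZ_{t+1}\le Z_t+\gamma_tc_tQ_ts_t^{\delta/2-m},\qquad 0\le Q_t=O_*(1).$$
The last term has summable expectations by Lemma 2. By Theorem 1, $Z_t$ converges. By Item 1 its lower limit is zero. Thus $s_t/(r_tW_t)\to\infty$, and the claim follows because $\|Y_t\|\ge s_t-r_t$.

**Item 3.** Let $c_t=r_t^{m-2}$ if $m\ge3$, and $c_t=1/\log t$ if $m\le2$. In either case $\sum_t\gamma_tc_t=\infty$. Enlarge $L$ so that $|c_{t+1}-c_t|\le L\gamma_tc_{t+1}$, and set $K=\max(L,4)$. Define
$$J(v)=v^{1-m}\exp(-K(v+v^2)),\qquad\Phi(v)=\int_v^\infty J(v')\,dv'.$$
Since $J'\le-KJ$, we have $\Phi\le J/K$. Choose a smooth nondecreasing $\psi$ with $\psi=1/2$ on $[0,1/4]$ and $\psi(v)=v$ for $v\ge1$. Put
$$F_t(y)=\Phi\big(r_t\psi(\|y\|/r_t)\big).$$

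The inner function is comparable to $s_t(y)$, and its $j$-th derivatives are $O(s_t(y)^{1-j})$. It does not depend on $r_t$ when $\|y\|\ge r_t$. Also $|\Phi^{(j)}(v)|\le Cv^{2-m-j}$ for $j=1,2,3$. Thus (3) holds with $p=m$. Moreover,
$$0\le c_tF_t\le c_t\Phi(r_t/2)\le C,$$
where for $m=2$ we use $r_t\ge1/t$.

For $v=\|y\|>r_t$, we have $\|\nabla F_t\|=J(v)$ and $\operatorname{tr}\nabla^2F_t=K(1+2v)J(v)$. Consequently
$$\tfrac12\operatorname{tr}\nabla^2F_t-Lv\|\nabla F_t\|-LF_t\ge J(v).\tag{8}$$

Let $W_t\in[0,1]$ be quasi-static. Define the bounded process $Z_t=c_tW_tF_t(Y_t)$ and the stopping time
$$\tau_k=\inf\{t\ge k:\ \|Y_t\|\le r_t,\ W_t>0\}.$$
For $k\le t<\tau_k$, (4) and (8) give
$$E_tZ_{t+1}-Z_t\ge\gamma_tc_{t+1}\big[W_tJ(\|Y_t\|)-o_*(1)s_t^{\delta/2-m}\big],\tag{9}$$
where the first product is read as zero if $W_t=0$.

For a nonnegative sequence $a_t$, write
$$\operatorname{Av}(a_t)=\limsup_n\frac{\sum_{t\le n}\gamma_tc_ta_t}{\sum_{t\le n}\gamma_tc_t}.$$
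Multiply (9) by $1_{\{t<\tau_k\}}$, take expectations and sum. Since $Z_t$ is bounded, the second assertion of Lemma 2 yields
$$\operatorname{Av}\big(E[1_{\{\tau_k=\infty\}}W_tJ(\|Y_t\|)]\big)=0,$$
with the sums starting at $k$. As $J$ is decreasing, for every $v>0$,
$$1\le\frac{W_tJ(\|Y_t\|)}{J(v)}+1_{\{\|Y_t\|>v\}}+(1-W_t).$$
Integrate this over $\{\tau_k=\infty\}$ and average. Let $v\to\infty$, using $Y_t=O_*(1)$, and then let $k\to\infty$. We obtain
$$P\big(\|Y_t\|\le r_t\text{ and }W_t>0\text{ for infinitely many }t\big)\ge1-\operatorname{Av}\big(E(1-W_t)\big).\tag{10}$$
Replacing $r_t$ by a constant multiple does not change $\operatorname{Av}$. Hence (10) also holds with $h^2r_t$ in place of $r_t$, for every $h>0$. Taking $W_t\equiv1$ proves the first assertion.

For the second, note that $X_t$ is quasi-static for the gain $\gamma_t$. Take $W_t=\varphi(X_t/h)$, where $\varphi$ is smooth with values in $[0,1]$, vanishes on the unit ball, and equals one outside the ball of radius two. For large $t$,
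$$E(1-W_t)\le P(\|X_t\|\le2h)\le\sqrt{3h}\;E\big[(r_t^2+\|X_t\|^2)^{-1/4}\big].$$
The radius $r_t$ is also admissible for $\gamma_t'$. Apply Lemma 2 to $X_t$, with $p=1/2$ and the tame weights $\gamma_tc_t/\gamma_t'$. It gives $\operatorname{Av}(E(1-W_t))\le C\sqrt h$, with $C$ independent of $h$.

So, with probability at least $1-C\sqrt h$, there are infinitely many $t$ with $\|Y_t\|\le h^2r_t$ and $\|X_t\|\ge h$. Let $h\to0$. ∎

### 3.2 Assumptions on the System, the Step Sizes and the Noise

The first two assumptions concern the equations.

- **(A1)** The maps $f,g$ vanish at the origin and are $C^2$ near it. The map $\lambda$ is globally Lipschitz, $\lambda(0)=0$, and $g(\theta,\lambda(\theta))=0$.
- **(A2)** Let $A_{ij}$ be the blocks of the Jacobian of $(f,g)$ at the origin. The matrices $A_F:=A_{22}$ and $A_S:=A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz.

Let $-\mu$ be the largest real part of an eigenvalue of $A_S$. By the implicit function theorem, $\lambda$ is $C^2$ near zero, with $\Lambda:=\nabla\lambda(0)=-A_{22}^{-1}A_{21}$.

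Following [18], deterministic sequences $M_{t,S},M_{t,F}\ge1$ measure the sizes of the two noises.

- **(S1)** The sequences $\alpha_t,\beta_t,M_{t,S},M_{t,F}$ have indices $-a,-b,\nu_S,\nu_F$, where
$$\tfrac12<b\le a\le1,\qquad0\le\nu_S<a-\tfrac12,\qquad0\le\nu_F<b-\tfrac12.$$
- **(S2)** We have $\epsilon_t\to0$ and $\liminf_tt\alpha_t>1/(2\mu)$.

The typical sizes of the two errors and of their ratio will be
$$\sigma_{t,S}:=\sqrt{\alpha_t}\max(M_{t,S},M_{t,F}),\qquad\sigma_{t,F}:=\sqrt{\beta_t}\max(M_{t,F},\epsilon_tM_{t,S}),\qquad\rho_t:=\frac{\sigma_{t,F}}{\sigma_{t,S}}.$$
Put $\omega_{t+1}:=(\xi_{t+1}/M_{t,S},\ \zeta_{t+1}/M_{t,F})$. The last two assumptions are required only when $\|u_t\|\le1$.

- **(N1)** We have $\|x_t\|\le B_{t,S}$ and $\|w_t\|\le B_{t,F}$, for deterministic sequences $B_{t,S}=o(\sigma_{t,S})$ and $B_{t,F}=o(\min(\sigma_{t,S},\sigma_{t,F}))$.
- **(N2)** We have $E_t\|\omega_{t+1}\|^q\le C_q$ for every $q$. For some positive definite matrix $\Gamma$,
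$$\|E_t(\omega_{t+1}\omega_{t+1}^\top)-\Gamma\|\le C(t^{-\delta}+\|u_t\|^\delta).$$

**Remarks:**

- The inequalities in (S1) ensure the square-summability conditions of [18]. The case $a=b$ allows logarithmic or slower separation of the step sizes.
- For bounded variances, the lower bound in (S2) and the order of the biases in (N1) are those used in [10]. They make the noise the dominant source of error.

Let $\bar\sigma_t=\max(\sigma_{t,S},\sigma_{t,F})$. For large $t$, this equals $\max(\sqrt{\alpha_t}M_{t,S},\sqrt{\beta_t}M_{t,F})$, and
$$
\begin{gathered}
\sqrt{\epsilon_t}\le\rho_t\le1/\sqrt{\epsilon_t},\qquad
\epsilon_t\bar\sigma_t\le\sqrt{\epsilon_t}\min(\sigma_{t,S},\sigma_{t,F}),\\
\bar\sigma_t=O(t^{-\delta}),\qquad\sigma_{t,F}^2=o(\sigma_{t,S}).
\end{gathered}\tag{11}
$$
The first three relations follow directly from the definitions and (S1). For the last, note that $\sigma_{t,F}^2/\sigma_{t,S}\le\max(\beta_tM_{t,F},\alpha_tM_{t,S})/\sqrt{\alpha_t}$.

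### 3.3 Normalization of the Two Errors

We first rewrite (1) near the origin. Since $\lambda$ is locally $C^2$ and globally Lipschitz,
$$\|\lambda(\theta')-\lambda(\theta)-\nabla\lambda(\theta)(\theta'-\theta)\|\le C\|\theta'-\theta\|^2$$
for all small $\theta$ and all $\theta'$. For small $u=(\theta,e)$, we also have
$$f(\theta,\lambda(\theta)+e)=A_S\theta+A_{12}e+O(\|u\|^2),\qquad g(\theta,\lambda(\theta)+e)=A_Fe+O(\|u\|\|e\|).$$
Fix a small $h_0>0$, and put $\bar u_t=\min(\|u_t\|,h_0)$. Whenever $\|u_t\|\le h_0$, these expansions give
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t[A_S\theta_t+A_{12}e_t+p_{t,S}+\xi_{t+1}],\\
e_{t+1}&=e_t+\beta_t[A_Fe_t+p_{t,F}+\chi_{t+1}].
\end{aligned}\tag{12}
$$
Here $p_{t,S},p_{t,F}$ are $\mathcal F_t$-measurable, $E_t\chi_{t+1}=0$, and
$$
\begin{aligned}
\|p_{t,S}\|&\le C\bar u_t\|u_t\|+B_{t,S},\\
\|p_{t,F}\|&\le C\big(\bar u_t\|e_t\|+\epsilon_t\|u_t\|+B_{t,F}+\epsilon_tB_{t,S}+\sigma_{t,F}^2\big),\\
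\|\chi_{t+1}-\zeta_{t+1}+\epsilon_t\Lambda\xi_{t+1}\|&\le C\epsilon_tM_{t,S}(\bar u_t+\alpha_tM_{t,S})(1+\|\omega_{t+1}\|^2).
\end{aligned}\tag{13}
$$
The term $\sigma_{t,F}^2$ accounts for the conditional mean of the remainder in the expansion of $\lambda$, since $\alpha_t^2M_{t,S}^2/\beta_t\le\sigma_{t,F}^2$. The constant $C$ does not depend on $h_0$.

**Localization.** Fix a large $T$, and let $\tau$ be the first $t\ge T$ with $\|u_t\|>h_0$. From time $\tau$ onward, continue (12) with $p_{t,S}=p_{t,F}=0$ and $\chi_{t+1}=\zeta_{t+1}-\epsilon_t\Lambda\xi_{t+1}$, using fresh independent $\mathcal N(0,\Gamma)$ vectors $\omega_{t+1}$. If $\tau=T$, first reset $u_T$ to zero.

The modified process satisfies (12), (13) and (N2) at all times $t\ge T$, and agrees with the original on $\{\tau=\infty\}$. As $T$ varies, these countably many events cover $\{u_t\to0\}$. It therefore suffices to prove almost sure statements for the modified process, and all proofs below refer to it.

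**Decoupling.** Put $G=A_{12}A_F^{-1}$ and $\tilde\theta_t=\theta_t-\epsilon_{t-1}Ge_t$. This cancels the term $A_{12}e_t$ in (12). Since $|\epsilon_t-\epsilon_{t-1}|\le C\alpha_t\epsilon_t$, we obtain
$$
\begin{gathered}
\tilde\theta_{t+1}=\tilde\theta_t+\alpha_t[A_S\tilde\theta_t+\tilde p_t+\xi_{t+1}-G\chi_{t+1}],\\
\|\tilde p_t\|\le C(\bar u_t+\epsilon_t)\|u_t\|+o(\sigma_{t,S}),
\end{gathered}\tag{14}
$$
where the last term is deterministic.

**Lemma 3.** *If $h_0$ is small and $T$ is large, then*
$$\theta_t,\tilde\theta_t=O_*(\sigma_{t,S}),\qquad e_t=O_*(\sigma_{t,F}),\qquad\tilde p_t=o_*(\sigma_{t,S}).$$
*Moreover, with a deterministic $o(1)$ term,*
$$\|p_{t,F}\|/\sigma_{t,F}\le O_*(\bar\sigma_t+\sqrt{\epsilon_t})+o(1).\tag{15}$$

*Proof.* Consider a recursion
$$z_{t+1}=(I+\gamma_tA)z_t+\gamma_tp_t+\sqrt{\gamma_t}\,\sigma_tN_{t+1},$$
where $N_{t+1}=O_*(1)$ is a martingale difference. We need two cases:

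- $(\gamma_t,A)=(\alpha_t,A_S)$, with $\sigma_t=\sigma_{t,S}$ or $\bar\sigma_t$;
- $(\gamma_t,A)=(\beta_t,A_F)$, with $\sigma_t=\sigma_{t,F}$ or $\bar\sigma_t$.

In the first case, (S1) and (S2) give $\sigma_t/\sigma_{t+1}\le1+(1/2+o(1))/t\le1+\mu'\alpha_t$ for some $\mu'<\mu$. In the second, $\sigma_t/\sigma_{t+1}=1+o(\beta_t)$. Hence, in both cases, $\Pi_{n,t}=\prod_{j=t}^{n-1}(I+\gamma_jA)$ satisfies
$$\|\Pi_{n,t}\|\frac{\sigma_t}{\sigma_n}\le C\exp\Big(-c\sum_{j=t}^{n-1}\gamma_j\Big).$$
Solve the recursion and apply the inequalities of Minkowski and Burkholder. For $q\ge2$, this gives
$$\frac{|z_n|_q}{\sigma_n}\le C_{q,T}+C_0\max_{T\le t<n}\frac{|p_t|_q}{\sigma_t},\tag{16}$$
where $C_0$ is independent of $q$, $T$ and $h_0$. We use (16) three times. All moments at finite times are finite, so the absorptions below are legitimate.

First, apply it to both $\tilde\theta_t$ and $e_t$, with $\sigma_t=\bar\sigma_t$. The maximum $m_n=\max_{T\le t\le n}|u_t|_q/\bar\sigma_t$ satisfies
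$$m_n\le C_{q,T}+C\Big(h_0+\sup_{t\ge T}\epsilon_t\Big)m_n.$$
Choose $h_0$ and $T$, independently of $q$, so that the last term can be absorbed. Then $u_t=O_*(\bar\sigma_t)$. By (11), $\epsilon_tu_t=o_*(\min(\sigma_{t,S},\sigma_{t,F}))$.

Second, we now have $\|p_{t,F}\|\le Ch_0\|e_t\|+o_*(\sigma_{t,F})$. The same absorption gives $e_t=O_*(\sigma_{t,F})$.

Third, $\bar u_t\|u_t\|\le2h_0\|\theta_t\|+2\|e_t\|^2$. By (11), it follows that $\|\tilde p_t\|\le Ch_0\|\tilde\theta_t\|+o_*(\sigma_{t,S})$. Absorption gives $\tilde\theta_t=O_*(\sigma_{t,S})$, and hence the same bound for $\theta_t$.

Substituting these bounds into (13) and (14) proves the remaining assertions. ∎

**Lemma 4.**

1. *If $\epsilon_tM_{t,S}=O(M_{t,F})$, there is a diffusive process in $\mathbb R^l$, with gain $\beta_t$ and linear drift, whose norm lies between constant multiples of $\|e_t\|/\sigma_{t,F}$.*
2. *If $M_{t,F}=O(M_{t,S})$, the same holds in $\mathbb R^d$, with gain $\alpha_t$, for $\|\tilde\theta_t\|/\sigma_{t,S}$.*
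3. *If $M_{t,F}=O(M_{t,S})$ or $A_{12}\ne0$, there is a scalar diffusive process with gain $\alpha_t$ whose absolute value is at most $C\|\tilde\theta_t\|/\sigma_{t,S}$.*
4. *The process $\tilde\theta_t/\sigma_{t,S}$ is quasi-static for the gain $\beta_t$.*

*Proof.* By (12)–(15), each of $e_t$ and $\tilde\theta_t$ satisfies, with its own gain and scale,
$$z_{t+1}=z_t+\gamma_t[Az_t+o_*(\sigma_t)]+\sqrt{\gamma_t}\,\sigma_t[P_t\omega_{t+1}+O_*(t^{-\delta})].\tag{17}$$
The last bracket is a martingale difference, and the two matrices are
$$P_{t,F}=\frac{\sqrt{\beta_t}}{\sigma_{t,F}}\big[-\epsilon_tM_{t,S}\Lambda,\ \ M_{t,F}I\big],\qquad P_{t,S}=\frac{\sqrt{\alpha_t}}{\sigma_{t,S}}\big[M_{t,S}(I+\epsilon_tG\Lambda),\ \ -M_{t,F}G\big].$$
They are bounded and change by $O(1/t)$ per step. Also $E_t(\omega_{t+1}\omega_{t+1}^\top)=\Gamma+O_*(t^{-\delta})$, by Lemma 3 and (N2).

Under the hypothesis of Item 1 or Item 2, the corresponding matrix $P_t\Gamma P_t^\top$ is uniformly positive definite. Put $S_t=\sigma_t^{-1}(P_t\Gamma P_t^\top)^{-1/2}$. Then
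$$S_tS_{t-1}^{-1}=I+O(1/t)=I+O(\gamma_t).$$
Multiplying (17) by $S_t$ shows that $S_{t-1}z_t$ is diffusive with linear drift.

For Item 3, choose a unit vector $v$, with $v^\top G\ne0$ if $A_{12}\ne0$. Then $\|v^\top P_{t,S}\|$ is bounded away from zero. The same normalization applies to $v^\top\tilde\theta_t$, and the resulting drift is $O_*(1)$.

Item 4 follows from (17) and $\alpha_t=o(\beta_t)$. ∎

## 4 Main Results

### 4.1 Main Theorems

Throughout this section, the assumptions of Section 3.2 are in force. **All conclusions hold almost surely on the event $\{u_t\to0\}$.** Global conditions under which this event has probability one are given in [18, Theorem 4]. Our proofs do not use them.

**Theorem 3.** *Suppose $\epsilon_tM_{t,S}=O(M_{t,F})$. Suppose also that $M_{t,F}=O(M_{t,S})$ or $A_{12}\ne0$. Then $\limsup_tR_t/\rho_t>0$. Moreover, the following hold for every radius $r_t$ admissible for the gain $\beta_t$.*

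1. *If $l\ge3$ and $\sum_t\beta_tr_t^{l-2}<\infty$, then*
$$\frac{\|e_t\|}{r_t\sigma_{t,F}}\to\infty\qquad\text{and}\qquad\frac{R_t}{r_t\rho_t}\to\infty.$$
2. *Otherwise, both quotients have lower limit zero.*

The next theorem covers the usual case of bounded variances.

**Theorem 4.** *Suppose $M_{t,S}=\Theta(M_{t,F})$. Then $\limsup_tR_t=\infty$, and*
$$
\liminf_tR_t=
\begin{cases}
\infty&\text{if }\ \sum_t\alpha_t(\alpha_t/\beta_t)^{(l-4)/2}<\infty,\\[2pt]
0&\text{otherwise.}
\end{cases}
$$
*In particular, $\liminf_tR_t=0$ whenever $l\le4$.*

**Remarks:**

- The criterion does not involve $d$, the Jacobian, or the noise covariance.
- For $\alpha_t=\Theta(t^{-a})$ and $\beta_t=\Theta(t^{-b})$ with $b<a$, we have $R_t\to\infty$ exactly when $l>4+2(1-a)/(a-b)$. For $a=1$, this means $l\ge5$, whatever $b$ is.
- For $\alpha_t=\Theta(1/t)$ and $\beta_t=\Theta((\log t)^q/t)$ with $q>0$, the condition is $l>4+2/q$.
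- Summing one-time probabilities does not give the threshold. Take $f=-\theta$, $g=-\phi$, a zero initial state and independent standard Gaussian noises. Then $P(R_t\le1)=\Theta(\epsilon_t^{l/2})$. If $l\ge5$, $a=1$ and $b<1$ is close to one, these probabilities are not summable, yet only finitely many of the events occur.

**Theorem 5.** *Suppose $A_{12}\ne0$ and $A_{21}\ne0$. Suppose that*
$$\alpha_t=\Theta(t^{-a}),\qquad\beta_t=\Theta(t^{-b}),\qquad M_{t,S}=\Theta(t^{\nu_S}),\qquad M_{t,F}=\Theta(t^{\nu_F}),$$
*with $\Delta:=a-b>0$. Define*
$$\kappa:=\frac\Delta2-\min\{\Delta,\ \max(\nu_S-\nu_F,0)\}.$$

1. *If $l\ge3$ and $\kappa>(1-b)/(l-2)$, then $R_t\to\infty$.*
2. *If $d\ge3$ and $\kappa<-(1-a)/(d-2)$, then $R_t\to0$.*
3. *In all other cases, $\liminf_tR_t=0$ and $\limsup_tR_t=\infty$.*

**Remark:** The step sizes recommended in [18] have $a=1$. For these, Theorem 5 says that $\|e_t\|=o(\|\theta_t\|)$ if and only if $d\ge3$ and $\nu_S-\nu_F>\Delta/2$.

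Finally, we give the lower envelopes for those step sizes.

**Theorem 6.** *Suppose $M_{t,S}=M_{t,F}=1$, $\alpha_t=\Theta(1/t)$ and $\beta_t=\Theta(t^{-(1-\Delta)})$, where $0<\Delta<1/2$. For $l\ge3$, put*
$$\eta^*:=1+\Delta\,\frac{4-l}{l-2}.$$

1. *Suppose $l\ge4$, or $l=3$ and $\Delta<1/3$. Then $\liminf_tt^\eta\|e_t\|^2$ is infinite for $\eta>\eta^*$, and zero for $\eta\le\eta^*$.*
2. *For $\eta>0$, $\liminf_tt(\log t)^\eta\|\theta_t\|^2$ is infinite if $(d-2)\eta>2$, and zero otherwise.*
3. *If $l\le4$, then $\liminf_tt^\eta\|u_t\|^2=0$ for every $\eta<1$. If $l\ge5$, then $\eta^*<1$, and this lower limit is zero for $\eta\le\eta^*$ and infinite for $\eta>\eta^*$.*

**Remark:** In [18], rates $o(t^{-\eta})$ with $\eta$ near one are obtained by taking $\Delta$ small. Item 3 describes what is possible for a fixed $\Delta$. If $l\le4$, all these rates are still attained along a random subsequence. If $l\ge5$, no subsequence attains an exponent above $\eta^*$, even if it is selected with knowledge of the solution.

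### 4.2 Proofs of Main Theorems

#### 4.2.1 Proofs of Theorems 3 and 4

Put $\tilde R_t=\|e_t\|/\|\tilde\theta_t\|$. If $e_t=0$, then $\tilde R_t=R_t$. Otherwise, by (11),
$$\Big|\frac{\rho_t}{R_t}-\frac{\rho_t}{\tilde R_t}\Big|\le C\epsilon_t\rho_t\to0.$$
So it suffices to prove Theorem 3 with $\tilde R_t$ in place of $R_t$. Note that
$$\frac{\tilde R_t}{\rho_t}=\frac{\|e_t\|/\sigma_{t,F}}{\|\tilde\theta_t\|/\sigma_{t,S}}.$$

Apply Theorem 2 to the process of Lemma 4, Item 1.

- Item 1 of Theorem 2, with $W_t=1+\|\tilde\theta_t\|/\sigma_{t,S}$, gives the assertion about the upper limit.
- Item 2, with $X_t=\tilde\theta_t/\sigma_{t,S}$, gives both limits in the convergent case.
- Item 3, with $X_t$ the scalar process of Lemma 4, gives both lower limits in the remaining case.

This proves Theorem 3.

Under the hypothesis of Theorem 4, $\rho_t=\Theta(\epsilon_t^{-1/2})\to\infty$. Hence $\limsup_tR_t=\infty$. The radius $r_t=\sqrt{\epsilon_t}$ is admissible, because $r_t/\sqrt{\beta_t}$ has the positive index $b-a/2$. Moreover,
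$$r_t\rho_t=\Theta(1),\qquad\beta_tr_t^{l-2}=\alpha_t\epsilon_t^{(l-4)/2}.$$
For $l\le4$ the series diverges, since $\sum_t\alpha_t=\infty$. Theorem 4 now follows from Theorem 3. ∎

#### 4.2.2 Proof of Theorem 5

We need one more lemma. It rules out the possibility that the fast error is exceptionally small whenever the slow error is.

**Lemma 5.** *Under the hypotheses of Theorem 5, $\limsup_tR_t=\infty$ almost surely on the event $\{\liminf_t\|\theta_t\|/\sigma_{t,F}=0\}$.*

*Proof.* Let $n'=n+\lceil1/\beta_n\rceil$. Since $b<1$, we have $n'-n=o(n)$. Thus each tame sequence changes by a factor $1+o(1)$ on $[n,n']$. With $\Pi$ the transition matrix for $(\beta_t,A_F)$, put
$$U_n=\frac1{\sigma_{n,F}}\sum_{t=n}^{n'-1}\alpha_t\xi_{t+1},\qquad V_n=\frac1{\sigma_{n,F}}\sum_{t=n}^{n'-1}\beta_t\Pi_{n',t+1}\chi_{t+1}.$$
The total drift of $\theta_t$ on this window is $O_*(\epsilon_n\bar\sigma_n)=O_*(\sqrt{\epsilon_n}\,\sigma_{n,F})$. Now $\epsilon_n$ decays as a power of $n$. Hence (2), (12) and (15) give, almost surely,
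$$\theta_{n'}=\theta_n+\sigma_{n,F}(U_n+o(1)),\qquad e_{n'}=\Pi_{n',n}e_n+\sigma_{n,F}(V_n+o(1)).\tag{18}$$

Fix $h>0$, and let $\mathcal A_n=\{\|U_n\|\le h,\ \|V_n\|\ge1\}$. We claim that
$$\liminf_nP(\mathcal A_n\mid\mathcal F_n)>0\quad\text{almost surely}.\tag{19}$$

The pair $(U_n,V_n)$ is a sum of $O(1/\beta_n)$ martingale differences, each of size $O_*(\sqrt{\beta_n})$. By (17) and (N2), their conditional covariances differ by $O_*(\beta_nn^{-\delta})$ from the deterministic matrices computed from $\Gamma$ and $P_{t,F}$. Let $\Sigma_n$ be the sum of these deterministic matrices.

Replace the summands by independent Gaussian vectors one at a time, starting from the last, as in Lindeberg's proof of the central limit theorem. For a bounded $\varphi$ with three bounded derivatives, each replacement costs $O_*(\beta_nn^{-\delta}+\beta_n^{3/2})$. Therefore
$$E_n\varphi(U_n,V_n)-\int\varphi\,d\mathcal N(0,\Sigma_n)=O_*(n^{-\delta}+\sqrt{\beta_n}).\tag{20}$$
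By (2), this tends to zero almost surely.

Every subsequence has a further subsequence along which
$$\frac{\sqrt{\beta_n}}{\sigma_{n,F}}(\epsilon_nM_{n,S},\ M_{n,F})\to(k_S,k_F),\qquad\max(k_S,k_F)=1.$$
Along it, $\Sigma_n$ converges to the covariance of
$$U=\int_0^1[k_SI,\ 0]\,d\mathcal B(s),\qquad V=\int_0^1\exp((1-s)A_F)\,[-k_S\Lambda,\ k_FI]\,d\mathcal B(s),$$
where $\mathcal B$ is a Brownian motion with covariance $\Gamma$.

Since $A_{21}\ne0$, the matrix $[-k_S\Lambda,\ k_FI]$ is nonzero. Since $A_F$ is invertible, the integrand defining $V$ is not constant. As $\Gamma$ is positive definite, $V$ is not a linear function of $U$. Thus $V$ is a linear function of $U$ plus an independent nonzero Gaussian vector, and so
$$P(\|U\|\le h/2,\ \|V\|\ge2)>0.$$
In (20), choose $\varphi$ between the indicators of $\{\|U\|\le h/2,\|V\|\ge2\}$ and $\{\|U\|\le h,\|V\|\ge1\}$. This proves (19).

Now let $\mathcal C_n=\{\|u_n\|\le h\sigma_{n,F}\}\in\mathcal F_n$. For $n\ge k$,
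$$P\Big(\bigcup_{j\ge k}(\mathcal A_j\cap\mathcal C_j)\ \Big|\ \mathcal F_n\Big)\ge1_{\mathcal C_n}P(\mathcal A_n\mid\mathcal F_n).$$
By Lévy's zero-one law, the left side converges to the indicator of the union. Hence, almost surely, if $\mathcal C_n$ occurs infinitely often, then so does $\mathcal A_n\cap\mathcal C_n$.

Consider a sample path with $\liminf_t\|\theta_t\|/\sigma_{t,F}=0$ and $\limsup_tR_t<\infty$. On it, $\mathcal C_n$ occurs infinitely often. Outside a null set, (18) then gives infinitely many $n$ with
$$\|\theta_{n'}\|\le3h\sigma_{n,F},\qquad\|e_{n'}\|\ge(1-Ch)\sigma_{n,F},$$
where $C$ is independent of $h$. Letting $h\to0$ along a sequence contradicts $\limsup_tR_t<\infty$. ∎

We now prove Theorem 5. From the definitions, $\rho_t=\Theta(t^\kappa)$.

**The case $\kappa>0$.** Here $\epsilon_tM_{t,S}=O(M_{t,F})$, so Theorem 3 applies and gives $\limsup_tR_t=\infty$. The radius $r_t=1/\rho_t\ge\sqrt{\epsilon_t}$ is admissible. For $l\ge3$, the series $\sum_t\beta_tr_t^{l-2}$ converges exactly when $b+(l-2)\kappa>1$. Theorem 3 therefore gives the stated lower limit.

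**The case $\kappa\le0$.** Here $\nu_S>\nu_F$, so Item 2 of Lemma 4 supplies a diffusive process for $\tilde\theta_t$. All applications of Theorem 2 below refer to it. By Lemma 3 and (2),
$$\theta_t-\tilde\theta_t=o(\sigma_{t,F})\quad\text{almost surely}.\tag{21}$$

We first show that $\liminf_tR_t=0$. If $\kappa=0$, Theorem 3 still applies, and we take $r_t=1/\log t$. The series diverges because $b<1$. If $\kappa<0$, use Item 1 of Theorem 2 with $W_t=1+\|e_t\|/\sigma_{t,F}$. It gives
$$\limsup_t\frac{\rho_t\|\tilde\theta_t\|}{\sigma_{t,F}+\|e_t\|}>0.$$
The claim follows from $\rho_t\to0$ and (21).

Next, suppose $d\ge3$ and $a-(d-2)\kappa>1$. For small $\eta>0$, the radius $r_t=\rho_tt^\eta$ tends to zero and satisfies $\sum_t\alpha_tr_t^{d-2}<\infty$. It is admissible for the gain $\alpha_t$, because $\rho_t/\sqrt{\alpha_t}\ge1/\sqrt{\beta_t}$. Item 2 of Theorem 2 and (21) give
$$\|\theta_t\|/(t^\eta\sigma_{t,F})\to\infty.$$
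On the other hand, $e_t=o(t^\eta\sigma_{t,F})$ by (2). Hence $R_t\to0$.

In all remaining cases, take $r_t=\rho_t$ if $\kappa<0$, and $r_t=1/\log\log t$ if $\kappa=0$. Then either $d\le2$ or $\sum_t\alpha_tr_t^{d-2}=\infty$. Item 3 of Theorem 2 and (21) give $\liminf_t\|\theta_t\|/\sigma_{t,F}=0$. By Lemma 5, $\limsup_tR_t=\infty$. ∎

#### 4.2.3 Proof of Theorem 6

For Item 1, use Theorem 3 with $r_t=t^{(1-\Delta-\eta)/2}$. This radius is admissible when $1-\Delta<\eta<2(1-\Delta)$. That interval contains $\eta^*$, because $\Delta<1-2/l$. The series $\sum_t\beta_tr_t^{l-2}$ converges exactly when $\eta>\eta^*$. Values of $\eta$ outside the interval follow by monotonicity.

For Item 2, apply Theorem 2 to the process of Lemma 4, Item 2, with $r_t=(\log t)^{-\eta/2}$. The series $\sum_t\alpha_tr_t^{d-2}$ converges exactly when $(d-2)\eta>2$. The conclusion passes from $\tilde\theta_t$ to $\theta_t$ by (2), since their difference is $O_*(t^{-(1+\Delta)/2})$.

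For Item 3, Lemma 3 and (2) give $t^\eta\|\theta_t\|^2\to0$ for every $\eta<1$. If $l\le4$, Theorem 4 shows that $\|e_t\|\le\|\theta_t\|$ infinitely often, which proves the claim. If $l\ge5$, the claim follows from Item 1. ∎

## 5 Conclusions

Whether one error of TTSSA eventually dominates the other depends on the dimensions as well as on the step sizes. With comparable nondegenerate noises, the fast error is never eventually the smaller one, and it can be eventually the larger one only if the fast variable has at least five coordinates. The ordering suggested in [18] does occur, when the slow variable has at least three coordinates and its measurements are sufficiently noisier.

The proofs use the martingale approach with Lyapunov functions that are large near the solution. These functions give lower bounds on the errors, just as quadratic ones give upper bounds.

We have not treated Markov noise, degenerate noise, or regimes in which the biases or the initial condition dominate. Radii smaller than a single step are also outside our test. We expect the answer there to depend on finer properties of the noise distribution than its covariance.
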